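# Which Quantum Relative Entropies Are Differences of Entropies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For some positive linear maps $\mathcal G$ and $\mathcal H$, the quantum relative entropy $S(\mathcal G(X)\|\mathcal H(X))$ collapses to a difference of von Neumann entropies. He, Saunderson and Fawzi showed this for maps built from pinchings and partial traces, and used it to accelerate interior-point methods. We ask which other pairs collapse, and give the complete list in two settings. First, if $\mathcal G$ is surjective, then $\mathcal H$ must arise from $\mathcal G$ by projecting onto a Jordan algebra, running a Hamiltonian evolution for an exponentially distributed time, and multiplying by a fixed commuting matrix. Second, we obtain a corresponding normal form for all completely positive pairs which collapse in the presence of every reference system. Neither list grows if entropies are replaced by arbitrary trace functions, or if auxiliary variables with semidefinite and conditional entropy constraints are allowed. As consequences, we obtain a simple test for this structure, and determine all positive trace-preserving maps that satisfy the chain rule for relative entropy.

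## 1 Introduction

The quantum relative entropy and the von Neumann entropy of positive semidefinite matrices are
$$S(X\|Y)=\operatorname{tr}[X(\log X-\log Y)],\qquad S(X)=-\operatorname{tr}[X\log X].$$
Key rates, rate-distortion functions and channel capacities can be computed by minimizing convex functions of the form
$$f(X)=S(\mathcal G(X)\|\mathcal H(X)),\qquad X\in\mathbb H^n_{++},\tag{1}$$
where $\mathcal G,\mathcal H:\mathbb H^n\to\mathbb H^m$ are positive linear maps. Building on [2], He, Saunderson and Fawzi [1] gave an optimal self-concordant barrier for the epigraph of $f$. The cost of using it depends on the maps. In general, the Hessian of $f$ involves second divided differences of the logarithm. In every application treated in [1], however, $f$ can be rewritten using only entropies of linear images of $X$, and the Hessian of an entropy is explicitly diagonalizable. In this paper, we determine when such a rewriting exists.

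**Differences of entropies.** The sufficient condition in [1, Section 4.3], which extends the treatment of pinchings in [3], is that in some orthonormal basis
$$\mathcal H(X)=\bigoplus_b\ \mathbb I\otimes\operatorname{tr}_1(\mathcal G_b(X)),\tag{2}$$
where $\mathcal G_b(X)$ are the diagonal blocks of $\mathcal G(X)$. Behind it is the chain rule for conditional expectations onto $*$-subalgebras [4].

Several converse results are known for neighbouring questions. The states whose entropy is preserved by a unital channel are described in [5], and the entropy gain is bounded below by a relative entropy in [6]. Jordan algebras describe the ranges of positive projections [7], and were recently shown to govern equality in data processing for positive maps [8, 9]. These characterizations start from an idempotent map or from a vanishing loss of information. We are not aware of a previous converse to (2). The following examples show what such a converse must accommodate.

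**Example 1.1.** The map $X\mapsto\operatorname{Re}X$ is positive but not completely positive. Since $\log(\operatorname{Re}X)$ is real symmetric, we have $S(X\|\operatorname{Re}X)=S(\operatorname{Re}X)-S(X)$. This is the relative entropy of imaginarity [10].

**Example 1.2.** For a Hermitian matrix $A$, consider the channel
$$\mathcal R_A(X)=\int_0^\infty e^{-t}\,e^{-itA}Xe^{itA}\,dt.\tag{3}$$
Its output $Z=\mathcal R_A(X)$ is the unique solution of $Z+i[A,Z]=X$. Since $\operatorname{tr}([A,Z]\log Z)=0$, we obtain
$$S(X\|\mathcal R_A(X))=S(\mathcal R_A(X))-S(X).$$
This channel is invertible as a linear map, and is not idempotent unless $A$ is scalar. It is a backward Euler step for the von Neumann equation, and has been used to model decoherence [11]. The identity is an instance of the usual formula for the dissipation of such a step.

**Contributions.** We show that these examples point to everything that is missing from (2), apart from a fixed weight. The following is a special case of Theorem 3.2. Here $\Pi_{\mathcal J}$ denotes the orthogonal projection onto a subspace $\mathcal J$.

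**Corollary 1.3.** *Let $\mathcal H:\mathbb H^n\to\mathbb H^n$ be a positive linear map with $\mathcal H(\mathbb I)\succ0$. Then $S(X\|\mathcal H(X))$ is a difference of entropies if and only if*
$$\mathcal H(X)=\Sigma\,\mathcal R_A(\Pi_{\mathcal J}(X)),$$
*where $\mathcal J\subseteq\mathbb H^n$ is a Jordan algebra, $\Sigma\succ0$ commutes with $\mathcal J$, and $A\in\mathbb H^n$ satisfies $i[A,\mathcal J]\subseteq\mathcal J$.*

Theorem 3.3 treats arbitrary completely positive pairs in the presence of a reference system. In both theorems, the rewriting may use any number of matrices of any size, and may use either arbitrary trace functions or auxiliary variables. Whenever it exists, two entropies and a linear term suffice. Section 4 gives applications, including a test for this structure. Automatic detection of structure is one of the goals proposed in [1, Section 6].

The proofs first turn a rewriting into a rational identity, and then solve that identity. The first step combines a lemma of Ax [12] with a differential form from Cathelineau's work on the entropy function [13]. Differential algebra was recently used in [14] for a different purpose, to exclude closed formulas for the relative entropy of entanglement.

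## 2 Preliminaries

**Notation.** We write $\mathbb H^n$ for the $n\times n$ Hermitian matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}[XY]$, and $\mathbb H^n_{++}$ for the positive definite ones. The partial trace over the first factor is $\operatorname{tr}_1$. If (1) is finite, we may compress both maps to the range of $\mathcal H(\mathbb I)$. We therefore assume throughout that $\mathcal H(\mathbb I)\succ0$. Then $f$ is convex, analytic, and homogeneous of degree one.

**Regular matrices.** Let $Y=\sum_j\mu_jQ_j$ be a spectral decomposition with distinct $\mu_j$. The pinching $\mathcal P_Y(Y')=\sum_jQ_jY'Q_j$ is the orthogonal projection onto the commutant of $Y$.

An element $Y$ of a subspace $\mathcal W\subseteq\mathbb H^m$ is *regular in $\mathcal W$* if its commutant has the least dimension among elements of $\mathcal W$. The regular elements form the complement of a proper algebraic subset. On this set $\mathcal P_Y$ is rational in $Y$, since it projects onto the kernel of the constant-rank map $[Y,\cdot\,]$.

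Splitting an eigenvalue shrinks the commutant, so no eigenvalue splits near a regular element. Hence $\mu_j$ and $Q_j$ are analytic there, and differentiating $YQ_j=\mu_jQ_j$ gives
$$\mathcal P_Y(Y')=\sum_j d\mu_j[Y']\,Q_j\qquad(Y'\in\mathcal W).\tag{4}$$
In particular, every element of $\mathcal W$ commuting with a regular $Y$ is a polynomial in $Y$.

**Jordan algebras.** By a *Jordan algebra* we mean a subspace $\mathcal J\subseteq\mathbb H^m$ which contains $\mathbb I$ and is closed under squaring. It is then closed under $a\circ b=(ab+ba)/2$, under $(a,b)\mapsto aba$, and under functional calculus. The projection $\Pi_{\mathcal J}$ preserves the trace. It is also positive: if $Y\succeq0$ and $E\in\mathcal J$ projects onto the negative eigenspaces of $\Pi_{\mathcal J}(Y)$, then $\langle E,\Pi_{\mathcal J}(Y)\rangle=\langle E,Y\rangle\ge0$, so $E=0$.

**Entropic representations.** We consider three ways of rewriting $f$ on $\mathbb H^n_{++}$. All sums are finite.

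- $f$ is a *difference of entropies* if it is a linear function plus $\sum_kc_kS(\mathcal N_k(X))$, where $c_k\in\mathbb R$ and the $\mathcal N_k$ are positive linear maps.
- $f$ is a *sum of trace functions* if $f(X)=\sum_k\operatorname{tr}\phi_k(\mathcal N_k(X))$, where the $\mathcal N_k$ are linear maps into Hermitian matrices and each $\phi_k$ is continuous on an interval containing the eigenvalues that occur.
- $f$ has an *entropic lift* if
$$f(X)=\min\{t:\ w=(t,X,u)\in\mathcal C,\ F_1(w)\le0,\dots,F_q(w)\le0\},\tag{5}$$
with the minimum attained. Here $\mathcal C$ is a convex semialgebraic set. Each $F_j$ is convex on $\mathcal C$ and equals an affine function plus a sum $\sum_kc_kS(\mathcal N_k(w))$, where the $\mathcal N_k$ are affine, are positive semidefinite on $\mathcal C$, and satisfy $\sum_kc_k\operatorname{tr}\mathcal N_k=0$.

Entropic lifts include all projected affine slices of products of semidefinite cones and the conditional entropy, key distribution, rate-distortion, mutual information and coherent information cones of [1]. Exponential cone constraints are not included, because of the trace condition.

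A difference of entropies is a sum of trace functions. It also gives an entropic lift with the single constraint $f(X)-t\le0$, since homogeneity of $f$ forces the trace condition.

## 3 Classification

We begin with the easy direction.

**Lemma 3.1.** *Let $\mathcal J\subseteq\mathbb H^m$ be a Jordan algebra, let $\Sigma\succ0$ commute with $\mathcal J$, and let $A\in\mathbb H^m$ satisfy $i[A,\mathcal J]\subseteq\mathcal J$. If*
$$\mathcal H(X)=\Sigma\,\mathcal N(X),\qquad \mathcal N=\mathcal R_A\circ\Pi_{\mathcal J}\circ\mathcal G,\tag{6}$$
*then*
$$f(X)=S(\mathcal N(X))-S(\mathcal G(X))-\operatorname{tr}[\mathcal G(X)\log\Sigma].\tag{7}$$

*Proof.* The invertible map $\mathrm{id}+i[A,\cdot\,]$ preserves $\mathcal J$, so $Z=\mathcal N(X)$ lies in $\mathcal J$. For every function $\phi$,
$$\langle\mathcal G(X),\phi(Z)\rangle=\langle Z+i[A,Z],\phi(Z)\rangle=\langle Z,\phi(Z)\rangle.\tag{8}$$
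Now use $\log\mathcal H(X)=\log\Sigma+\log Z$. ∎

Our first converse holds under the following assumption.

**Assumption 1.** The image of $\mathcal G$ contains $\mathcal H(X)^p$ for all $X\in\mathbb H^n$ and all integers $p\ge0$.

This holds if $\mathcal G$ is surjective. It also holds if $\mathcal G$ maps onto a Jordan algebra containing $\operatorname{im}\mathcal H$, such as the real symmetric matrices or an algebra of block diagonal matrices.

**Theorem 3.2.** *Let $\mathcal G,\mathcal H$ be positive linear maps satisfying Assumption 1. The following are equivalent.*

1. *$f$ is a difference of entropies.*
2. *$f$ is a sum of trace functions.*
3. *$f$ has an entropic lift.*
4. *$\mathcal H$ has the form (6), with $\mathcal J,\Sigma,A$ as in Lemma 3.1.*

*Proof.* See Section 3.2. ∎

The structure (2) survives the addition of a reference system. If we require this of the rewriting, no assumption on the image is needed. Let $f_k$ be the function (1) for the pair $\mathcal G\otimes\mathrm{id}_k$, $\mathcal H\otimes\mathrm{id}_k$.

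**Theorem 3.3.** *Let $\mathcal G,\mathcal H$ be completely positive. The following are equivalent.*

1. *Every $f_k$ is a difference of entropies.*
2. *Every $f_k$ is a sum of trace functions or has an entropic lift.*
3. *There is an orthogonal decomposition $\mathbb C^m\cong\mathbb C^{m_0}\oplus\bigoplus_b\mathbb C^{a_b}\otimes\mathbb C^{d_b}$ such that every $\mathcal G(X)$ vanishes on $\mathbb C^{m_0}$ and*
$$\mathcal H(X)=\mathcal H_0(X)\oplus\bigoplus_b\Sigma_b\otimes\mathcal R_{A_b}(\operatorname{tr}_1\mathcal G_b(X)).\tag{9}$$
*Here $\mathcal G_b(X)$ are the diagonal blocks of $\mathcal G(X)$, $\Sigma_b\succ0$, and $A_b\in\mathbb H^{d_b}$.*

*Proof.* See Section 3.3. ∎

Thus (2) is the case $\Sigma_b=\mathbb I$, $A_b=0$. The block $\mathcal H_0$ does not affect $f$. The next example shows that we cannot drop both Assumption 1 and the reference system.

**Example 3.4.** Let $B=\operatorname{diag}(1,2,3)$, and let $C\in\mathbb H^3_{++}$ satisfy $C_{12}C_{23}C_{31}\notin\mathbb R$. For small $\varepsilon>0$, the maps
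$$\mathcal H(X)=X_{11}B+X_{22}C,\qquad\mathcal G(X)=\mathcal H(X)+\varepsilon(X_{12}+X_{21})\,i[B,C]$$
on $\mathbb H^2$ are completely positive. Since $[B,C]=X_{22}^{-1}[B,\mathcal H(X)]$, we have $f(X)=S(\mathcal H(X))-S(\mathcal G(X))$.

Suppose that (6) held. Then $\Sigma$ would commute with $B$ and $C$, so it would be scalar and $B,C\in\mathcal J$. Hence $\mathcal J$ would contain the diagonal matrices, the matrices $C_{jk}e_je_k^\top+C_{kj}e_ke_j^\top$, and their Jordan products. These span $\mathbb H^3$. This would give $\ker\mathcal G=\ker\mathcal H$, which is false.

### 3.1 A rational identity

Both converses start from the following necessary condition, which holds for every pair of positive maps.

**Proposition 3.5.** *If $f$ is a sum of trace functions or has an entropic lift, then*
$$\operatorname{tr}\big[\mathcal G(X)\,\mathcal H(X)^{-1}\,\mathcal P_{\mathcal H(X)}(\mathcal H(V))\big]=\operatorname{tr}\mathcal G(V)\tag{10}$$
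*for all $X,V\in\mathbb H^n$ such that $\mathcal H(X)$ is invertible and regular in $\operatorname{im}\mathcal H$.*

*Proof.* See Appendix A. ∎

### 3.2 Proof of Theorem 3.2

By Lemma 3.1 and Proposition 3.5, it remains to derive (6) from (10).

Let $\mathcal W=\operatorname{im}\mathcal H$, and let $\mathcal W^\circ$ be the nonempty open set of its positive definite regular elements. Let $\mathcal J$ be the orthogonal complement of $\mathcal G(\ker\mathcal H)$ in $\operatorname{im}\mathcal G$, and write $\Pi=\Pi_{\mathcal J}$. The map $\Pi\mathcal G$ is onto $\mathcal J$ and vanishes on $\ker\mathcal H$, so $\dim\mathcal J\le\dim\mathcal W$. For $Y\in\mathcal W^\circ$, put
$$\Phi_Y(Y')=Y^{-1}\mathcal P_Y(Y'),\qquad\mathcal T_Y=\{Y'\in\mathcal W:\mathcal P_Y(Y')=0\}.$$

**Step 1: $\mathcal J$ is dual to $\mathcal W$.** By (4), the space $\Phi_Y(\mathcal W)$ consists of polynomials in $Y$. It lies in $\operatorname{im}\mathcal G$ by Assumption 1. Adding elements of $\ker\mathcal H$ to $X$ in (10) shows that it is orthogonal to $\mathcal G(\ker\mathcal H)$. Hence $\Phi_Y(\mathcal W)\subseteq\mathcal J$, and in particular $\mathbb I=\Phi_Y(Y)\in\mathcal J$.

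Suppose that $Y'\in\mathcal W$ is orthogonal to $\mathcal J$. Then
$$0=\langle Y',\Phi_Y(Y')\rangle=\operatorname{tr}[Y^{-1}\mathcal P_Y(Y')^2],$$
so $\mathcal P_Y(Y')=0$ and $\langle Y,Y'\rangle=0$. This holds for all $Y\in\mathcal W^\circ$, so $Y'=0$. Therefore $\Pi:\mathcal W\to\mathcal J$ is a bijection. It follows that
$$\Phi_Y(\mathcal W)=\{Z\in\mathcal J:[Z,Y]=0\}=\mathcal J\cap\mathcal T_Y^\perp.\tag{11}$$
Indeed, each space is contained in the next, and the outer two have dimension $\dim\mathcal W-\dim\mathcal T_Y$.

**Step 2: finding commuting elements.** Fix $Z$ regular in $\mathcal J$, and let $\mathcal W_Z=\{Y\in\mathcal W:[Y,Z]=0\}$. We claim that every $Y_0\in\mathcal W^\circ$ is unitarily equivalent to an element of $\mathcal W_Z$. The argument adapts Hunt's proof of the conjugacy of maximal tori [15].

Let $\pi(Y)=(\operatorname{tr}Y^p)_{p=1}^{m+1}$ for $Y\in\mathcal W$. By (4), we have $\ker d\pi_Y=\mathcal T_Y$ on $\mathcal W^\circ$. Let $Y_\varepsilon$ minimize the coercive function
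$$\|\pi(Y)-\pi(Y_0)\|^2-\varepsilon\langle Z,Y\rangle$$
over $\mathcal W$. As $\varepsilon\downarrow0$ these minimizers stay bounded. Every limit point has the same eigenvalues as $Y_0$, with multiplicities, and so lies in $\mathcal W^\circ$. Hence $Y_\varepsilon\in\mathcal W^\circ$ for small $\varepsilon$. Stationarity gives $Z\perp\mathcal T_{Y_\varepsilon}$, so $[Z,Y_\varepsilon]=0$ by (11). Any limit point proves the claim.

In particular, $\mathcal W_Z^\circ=\mathcal W_Z\cap\mathcal W^\circ$ is a nonempty open subset of $\mathcal W_Z$.

**Step 3: $\mathcal J$ is a Jordan algebra.** Let $E_1,\dots,E_q$ be the spectral projections of $Z$. By regularity,
$$\mathcal A:=\{Z'\in\mathcal J:[Z',Z]=0\}=\mathcal J\cap\operatorname{span}\{E_a\}.$$
Let $Y\in\mathcal W_Z^\circ$. The space $\Phi_Y(\mathcal W)$ is commutative and contains $Z$ by (11), so it lies in $\mathcal A$. Conversely, $\mathcal A$ commutes with $Y$. Hence $\Phi_Y(\mathcal W)=\mathcal A$.

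Define $\ell(Y')=\sum_a\operatorname{tr}[E_aY']E_a$. Pairing $\Phi_Y(Y')\in\mathcal A$ with $E_aY$ determines its coefficients, and gives
$$\Phi_Y(Y')=\ell(Y)^{-1}\ell(Y'),\qquad\ell(\mathcal W)=\ell(Y)\mathcal A\qquad(Y\in\mathcal W_Z^\circ,\ Y'\in\mathcal W).\tag{12}$$

Suppose that $Y'\in\mathcal W_Z$ and $\operatorname{tr}[E_aY']=0$. By (12), $E_a\mathcal P_Y(Y')=0$, so $\operatorname{tr}[E_aYY']=0$ for all $Y\in\mathcal W_Z^\circ$. By linearity this also holds for $Y=Y'$, whence $E_aY'=0$. There are therefore fixed matrices $\sigma_a$ such that
$$E_aY=\operatorname{tr}[E_aY]\,\sigma_a\qquad(Y\in\mathcal W_Z).\tag{13}$$
Taking $Y\succ0$ shows that $\sigma_a$ is a density matrix with the same range as $E_a$. By (13), $\ell$ is injective on $\mathcal W_Z$.

At a point of $\mathcal W^\circ_Z$, the map $\pi$ on $\mathcal W$ has rank $\dim\mathcal W-\dim\mathcal T_Y=\dim\mathcal A$. So $\pi(\mathcal W^\circ)$ has dimension at least $\dim\mathcal A$. By Step 2, it is contained in $\pi(\mathcal W_Z)$. Thus
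$$\dim\mathcal W_Z\ge\dim\mathcal A=\dim\ell(\mathcal W),$$
and we conclude that $\ell(\mathcal W_Z)=\ell(\mathcal W)$.

The matrices $\ell(Y)$ with $Y\in\mathcal W_Z^\circ$ therefore span $\ell(\mathcal W)$, and (12) gives $\ell(\mathcal W)\mathcal A\subseteq\ell(\mathcal W)$. Multiplying by $\ell(Y)^{-1}$ yields $\mathcal A\mathcal A\subseteq\mathcal A$. In particular $Z^2\in\mathcal J$. Regular elements are dense, so $\mathcal J$ is a Jordan algebra.

The algebra $\mathcal A$ contains $\mathbb I$ and $Z$, so $\mathcal A=\operatorname{span}\{E_a\}=\ell(\mathcal W_Z)$. By (13), each $\sigma_a$ belongs to $\mathcal W$.

**Step 4: the weight.** The self-adjoint map $M\mapsto E_aME_a$ preserves $\mathcal J$, so it commutes with $\Pi$. Hence $\Pi(\sigma_a)=E_a\Pi(\sigma_a)E_a$ lies in $\mathcal A$, and taking traces gives $\Pi(\sigma_a)=E_a/\operatorname{tr}E_a$.

Let $\Sigma_0$ be the unique element of $\mathcal W$ with $\Pi(\Sigma_0)=\mathbb I$. It does not depend on $Z$, and
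$$\Sigma_0=\sum_a(\operatorname{tr}E_a)\,\sigma_a.$$
Thus $\Sigma_0\succ0$, $[\Sigma_0,Z]=0$ and $\Sigma_0Z\in\mathcal W$. By density and a dimension count, $\Sigma_0$ commutes with $\mathcal J$ and $\mathcal W=\Sigma_0\mathcal J$.

We can now write $\mathcal H(X)=\Sigma_0\mathcal M(X)$ with $\mathcal M$ onto $\mathcal J$, and $\Pi\mathcal G=\mathcal L\mathcal M$ with $\mathcal L:\mathcal J\to\mathcal J$ linear. Put $C=\mathcal L^\dagger(\mathbb I)\in\mathcal J$. Let $Z\succ0$ be regular in $\mathcal J$, with $Y=\Sigma_0Z\in\mathcal W^\circ$. Such $Z$ form an open dense subset of $\mathcal J\cap\mathbb H^m_{++}$. Identity (10) becomes
$$\langle\mathcal L(Z),\Phi_Y(\Sigma_0Z')\rangle=\langle C,Z'\rangle\qquad(Z'\in\mathcal J).\tag{14}$$

First take $Z'=C-\sum_aE_aCE_a$. Then $\ell(\Sigma_0Z')=0$, so (12) and (14) give $\|Z'\|^2=\langle C,Z'\rangle=0$. Thus $C$ commutes with every such $Z$, hence with $\mathcal J$, and $C=\sum_ac_aE_a$. Next take $Z'=ZE_a$. This gives
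$$\langle\mathcal L(Z)-CZ,E_a\rangle=0\qquad\text{for all }a.\tag{15}$$

We may choose $Z=\mathcal M(X)$ with $X\succ0$. Then $\mathcal G(X)\succ0$, because $\mathcal G$ is positive and $\mathbb I\in\operatorname{im}\mathcal G$. Now (15) reads $c_a\operatorname{tr}[ZE_a]=\operatorname{tr}[\mathcal G(X)E_a]>0$, so $C\succ0$. Define
$$\Sigma=\Sigma_0C^{-1},\qquad\mathcal N(X)=C\mathcal M(X),\qquad\delta(Z)=\mathcal L(C^{-1}Z)-Z.$$
Then $\Sigma\succ0$ commutes with $\mathcal J$, and
$$\mathcal H(X)=\Sigma\mathcal N(X),\qquad \Pi\mathcal G=(\mathrm{id}+\delta)\mathcal N.$$
By (15), $\delta(CZ)$ is orthogonal to every power of $CZ$ for an open set of $Z$. These are polynomial identities, so
$$\langle\delta(Z),Z\rangle=\langle\delta(Z),Z^2\rangle=0\qquad(Z\in\mathcal J).\tag{16}$$

**Step 5: the Hamiltonian.** The first identity in (16) says that $\delta$ is skew-adjoint. Polarizing the second gives
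$$\langle\delta a,b\circ c\rangle+\langle\delta b,a\circ c\rangle+\langle\delta c,a\circ b\rangle=0.$$
Together these imply $\delta(a\circ b)=\delta a\circ b+a\circ\delta b$. So $\delta$ is a derivation of $\mathcal J$.

Such derivations are inner by a theorem of Jacobson [16], whose proof in this case is short. The maps $L_a:z\mapsto a\circ z$ on $\mathcal J$ are self-adjoint, and $[L_a,L_b]=\frac14[[a,b],\cdot\,]$ is a derivation. Subtract from $\delta$ its orthogonal projection onto the span of these commutators. The remainder $\delta'$ is a derivation satisfying
$$0=\operatorname{Tr}(\delta'[L_a,L_b])=\operatorname{Tr}([\delta',L_a]L_b)=\operatorname{Tr}(L_{\delta'a}L_b).$$
Taking $b=\delta'a$ shows that $\delta'=0$. Hence $\delta=i[A,\cdot\,]$ on $\mathcal J$ for some Hermitian $A$, and $\mathcal N=\mathcal R_A\Pi\mathcal G$. This proves (6). ∎

### 3.3 Proof of Theorem 3.3

After discarding $\mathbb C^{m_0}$, the form (9) is the case $\mathcal J=\bigoplus_b\mathbb I\otimes\mathbb H^{d_b}$ of (6). It is preserved by tensoring with $\mathrm{id}_k$, because $\mathcal R_A\otimes\mathrm{id}_k=\mathcal R_{A\otimes\mathbb I}$. It remains to derive (9) when (10) holds for every $k$. We use the following theorem of Helton, Klep and Volčič.

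**Lemma 3.6** ([17]). *Suppose that $B_1,\dots,B_g$ generate $\mathbb C^{d\times d}$ as an algebra. For all sufficiently large $k$, $\det(\mathbb I-\sum_jB_j\otimes x_j)$ is an irreducible polynomial in the entries of the $k\times k$ matrices $x_1,\dots,x_g$.*

**Step 1: reduction to irreducible blocks.** Decompose $\mathbb C^m$ orthogonally into minimal subspaces invariant under all $\mathcal H(X)$. Group together those on which $\mathcal H$ agrees up to unitary equivalence and a positive factor. This gives
$$\mathcal H(X)=\bigoplus_b\Sigma_b\otimes H_b(X),$$
with $\Sigma_b\succ0$ diagonal. By Burnside's theorem, the values of $H_b$ generate $\mathbb C^{d_b\times d_b}$. No $H_b$ is unitarily equivalent to a positive multiple of another.

Put $G_b=\operatorname{tr}_1\mathcal G_b$, $G=\bigoplus_bG_b$ and $H=\bigoplus_bH_b$. We use the same letters after tensoring with $\mathrm{id}_k$. Pinchings act blockwise on block diagonal matrices, and $\mathcal P_{sY}=\mathcal P_Y$ for $s>0$. Hence (10) holds for $(G,H)$ at generic points. By continuity, it holds wherever $H(X)$ has simple nonzero eigenvalues.

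Polynomial identities in $X\in\mathbb H^{nk}$ extend to complex matrices. For $p\le k$ we may therefore substitute $X=\sum_{j=1}^pX_j\otimes e_je_{j+1}^\top$, with indices modulo $p$. This gives
$$\operatorname{tr}[H_b(X)^p]=p\operatorname{tr}[H_b(X_1)\cdots H_b(X_p)].\tag{17}$$

**Step 2: eigenvalues are not proportional.** Take $k\ge2m^2$ so large that Lemma 3.6 applies to every $H_b$. Since $H_b(\mathbb I)$ is invertible, $\det(\mu\mathbb I-H_b(X))$ is the homogenization of $\det(\mathbb I-H_b(X))$. It is therefore irreducible, and has generically simple roots.

Suppose that on an open subset of $\mathbb H^{nk}_{++}$, an eigenvalue of $H_b(X)$ is a constant $s>0$ times an eigenvalue of $H_{b'}(X)$. By irreducibility, $H_b$ and $sH_{b'}$ have the same characteristic polynomial. By (17), their words of length at most $k$ have equal traces. Such words span the algebra generated by $H_b\oplus sH_{b'}$, whose dimension is at most $2m^2$. So all words have equal traces, and the two irreducible $*$-representations are unitarily equivalent. Thus $b=b'$, and comparing traces gives $s=1$.

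There is consequently a ball $\Omega\subset\mathbb H^{nk}_{++}$ on which the eigenvalues $\mu_j$ of $H(X)$ are simple, and no two have constant ratio. Let $v_j$ be unit eigenvectors, and put
$$r_j=\frac{v_j^\dagger G(X)v_j}{\mu_j},\qquad T(X)=\sum_jr_jv_jv_j^\dagger.$$
In this notation, (10) says $\sum_jr_j\,d\mu_j[V]=\operatorname{tr}G(V)$.

**Step 3: $T$ is constant.** Let primes denote values at a second point $X'\in\Omega$. For a dense set of pairs $(X,X')$, the ratios $\mu_i/\mu_j'$ are pairwise distinct. Indeed, if $\mu_i/\mu'_j=\mu_p/\mu'_q$ identically, then $\mu_i/\mu_p$ and $\mu_j/\mu_q$ are constant, so $(i,j)=(p,q)$.

Fix such a pair, a matrix $V\in\mathbb H^{nk}$, and $s>0$ different from all the ratios. With a reference system of dimension $2k$, consider
$$\Xi(\varepsilon)=\begin{bmatrix}X&\varepsilon V\\ \varepsilon V&sX'\end{bmatrix}.$$
Put $N_{ij}=|v_i^\dagger H(V)v_j'|^2$. For small $\varepsilon$, the eigenvalues of $H(\Xi(\varepsilon))$ are simple and analytic. Up to $O(\varepsilon^3)$ they are
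$$\mu_i+\varepsilon^2\sum_j\frac{N_{ij}}{\mu_i-s\mu_j'}\qquad\text{and}\qquad s\mu_j'-\varepsilon^2\sum_i\frac{N_{ij}}{\mu_i-s\mu'_j}.$$
Apply (10) at $\Xi(\varepsilon)$ in the direction $d\Xi/d\varepsilon$. Its right-hand side is zero. Dividing by $2\varepsilon$ and letting $\varepsilon\to0$ gives
$$\sum_{i,j}\frac{(r_i-r_j')N_{ij}}{\mu_i-s\mu_j'}=0.$$
As functions of $s$, the terms have distinct poles, so each numerator vanishes. Equivalently,
$$T(X)H(V)=H(V)T(X').$$
By continuity this holds for all $X,X'\in\Omega$.

Taking $V=\mathbb I$ shows that $T$ is constant, and then $T$ commutes with every $H(V)$. The matrix $T$ is block diagonal, and the matrices $H_b(V)$ generate $\mathbb C^{d_b\times d_b}\otimes\mathbb C^{k\times k}$. Therefore $T=\bigoplus_bc_b\mathbb I$.

**Step 4: the Hamiltonians.** Put $D_b=G_b-c_bH_b$. By Step 3,
$$\operatorname{tr}[D_b(X)H_b(X)^{p-1}]=0\qquad(p\ge1)$$
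on $\Omega$, and hence everywhere. The case $p=1$ gives $c_b=\operatorname{tr}G_b(\mathbb I)/\operatorname{tr}H_b(\mathbb I)\ge0$, which does not depend on $k$.

For a noncommutative polynomial $P$, let $P(H_b)$ be its value on the images under $H_b$ of a fixed basis of $\mathbb H^n$. Let $\dot P$ be the derivative of $P(H_b+\varepsilon D_b)$ at $\varepsilon=0$. Since $k$ can be arbitrarily large, (17) applied to $H_b+\varepsilon D_b$ shows that $\operatorname{tr}\dot P=0$ for every $P$.

If $P(H_b)=0$, applying this to $PQ$ gives $\operatorname{tr}[\dot P\,Q(H_b)]=0$ for all $Q$, so $\dot P=0$. Hence $P(H_b)\mapsto\dot P$ is a well-defined derivation of $\mathbb C^{d_b\times d_b}$. It is inner, and taking Hermitian parts gives a Hermitian $A$ with
$$G_b(X)=c_bH_b(X)+i[A,H_b(X)].$$

If $c_b>0$, then $H_b=c_b^{-1}\mathcal R_{A/c_b}\circ G_b$, and we absorb $c_b^{-1}$ into $\Sigma_b$. If $c_b=0$, then $\operatorname{tr}\mathcal G_b(\mathbb I)=0$. By positivity, every $\mathcal G(X)$ then vanishes on this summand, which we place in $\mathbb C^{m_0}$. This proves (9). ∎

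## 4 Applications

### 4.1 Detecting structure

The classification reduces a question about logarithms to polynomial identities of degree at most three.

**Corollary 4.1.** *Let $\mathcal G$ be surjective. Choose $X_0$ with $\mathcal G(X_0)=\mathbb I$, and put $\Sigma=\mathcal H(X_0)$. Then $f$ is a difference of entropies if and only if $\Sigma\succ0$ and, for all $X$, the matrix $Z=\Sigma^{-1}\mathcal H(X)$ satisfies*
$$Z=Z^\dagger,\qquad\operatorname{tr}[\mathcal G(X)Z]=\operatorname{tr}[Z^2],\qquad\operatorname{tr}[\mathcal G(X)Z^2]=\operatorname{tr}[Z^3].\tag{18}$$
*In that case (7) holds with $\mathcal N(X)=\Sigma^{-1}\mathcal H(X)$.*

*Proof.* Necessity follows from (6), (8) and $\mathcal R_A(\mathbb I)=\mathbb I$.

Conversely, let $\mathcal J=\Sigma^{-1}\operatorname{im}\mathcal H$. This is a space of Hermitian matrices which contains $\mathbb I$ and commutes with $\Sigma$. Varying $X$ along $\ker\mathcal H$ in (18) shows that $\mathcal G(\ker\mathcal H)^\perp$ contains $Z$ and $Z^2$ for every $Z\in\mathcal J$. Its dimension is at most $\dim\mathcal J$, so it equals $\mathcal J$. Hence $\mathcal J$ is a Jordan algebra, and $\Pi_{\mathcal J}\mathcal G(X)=Z+\delta(Z)$ for a linear map $\delta$ satisfying (16). Step 5 of Section 3.2 completes the proof. ∎

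In exact arithmetic, checking (18) at one Gaussian random $X$ gives the correct answer with probability one. Once $X_0$ is known, this costs $O(m^3)$ operations beyond evaluating the maps. Neither $\mathcal J$ nor $A$ has to be computed.

**Remark 4.2.** When $\mathcal G=\mathrm{id}$, the method of [1, Section 4.3] for conditional entropy extends to the whole family (6). The main linear system has matrix
$$\nabla^2(\zeta^{-1}f-\log\det)(X)=B-\zeta^{-1}\mathcal N^\dagger M\mathcal N\succ0,$$
where $\zeta>0$, $B=-\nabla^2(\zeta^{-1}S+\log\det)(X)$ and $M=-\nabla^2S(\mathcal N(X))$. Both $B$ and $M$ are entrywise multiplications in suitable eigenbases. Moreover $M$ preserves $\mathcal J$, because the logarithm does. The matrix inversion lemma reduces the system to the positive definite operator $\zeta M^{-1}-\mathcal NB^{-1}\mathcal N^\dagger$ on $\mathcal J$. So only one Cholesky factorization, of order $\dim\mathcal J$, is needed.

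### 4.2 The chain rule

Conditional expectations split relative entropy into two terms [4]. We can now list all maps which do so.

**Corollary 4.3.** *Let $\mathcal H:\mathbb H^n\to\mathbb H^n$ be positive and trace preserving, and let $\sigma\succ0$. Then*
$$S(X\|\sigma)=S(X\|\mathcal H(X))+S(\mathcal H(X)\|\sigma)\qquad\text{for all }X\succ0\tag{19}$$
*if and only if $\mathcal H(\sigma)=\sigma$ and $\mathcal H$ has the form in Corollary 1.3.*

*Proof.* Setting $X=\sigma$ in (19) gives $\mathcal H(\sigma)=\sigma$ by Klein's inequality. Hence $\mathcal H(\mathbb I)\succ0$. Equation (19) also expresses $S(X\|\mathcal H(X))$ as a difference of entropies, so Corollary 1.3 applies.

Conversely, write $\mathcal H(X)=\Sigma Z$ and $\sigma=\mathcal H(\sigma)=\Sigma Z_0$. Trace preservation gives $\operatorname{tr}[\Sigma a]=\operatorname{tr}a$ for $a\in\mathcal J$. Applying this to Jordan products yields $\Pi_{\mathcal J}(\Sigma Z)=Z$. Thus
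$$\Pi_{\mathcal J}(X-\Sigma Z)=i[A,Z],$$
and the case $X=\sigma$ gives $[A,Z_0]=0$. The two sides of (19) differ by
$$\langle X-\Sigma Z,\log Z-\log Z_0\rangle=\langle i[A,Z],\log Z-\log Z_0\rangle=0.\qquad∎$$

In particular, (19) holds for $\mathcal H=\mathcal R_A$ and every Gibbs state $\sigma$ of $A$. The chain rule therefore does not characterize conditional expectations, even among completely positive maps.

## 5 Concluding remarks

In the two settings studied here, pinchings and partial traces admit exactly three extensions: a commuting weight, the channel $\mathcal R_A$, and, when there is no reference system, a general Jordan algebra. We close with two questions.

**Small images.** If Assumption 1 fails and no reference system is allowed, (10) remains necessary, but Example 3.4 shows that there are further solutions. We have not classified them.

**Size of the reference system.** Theorem 3.3 uses arbitrarily large $k$. It would be useful to know whether a reference system of fixed dimension, independent of $m$ and $n$, already forces (9).

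## Appendix A: Proof of Proposition 3.5

A *Nash function* is an analytic semialgebraic function. Choose a ball $\Omega\subset\mathbb H^n_{++}$ on which $\mathcal G(X)$ and $\mathcal H(X)=\sum_j\mu_jQ_j$ are regular in the respective images. We will shrink $\Omega$ freely. On it,
$$f=\sum_ia_i\log b_i$$
with $a_i,b_i$ Nash. The pairs $(a_i,b_i)$ are $(\lambda,\lambda)$ for the nonzero eigenvalues $\lambda$ of $\mathcal G(X)$, counted with multiplicity, and $(-\operatorname{tr}[\mathcal G(X)Q_j],\mu_j)$. Note that $\sum_ia_i=0$. Following [13], consider
$$\omega=\sum_ia_i\,d\log b_i.$$
By (4), $\omega[V]$ is the right-hand side of (10) minus the left-hand side. Since (10) is rational in $X$, it suffices to prove that $\omega=0$ on some ball.

### A.1 Derivations

Let $\mathbb F$ be the fraction field of the real analytic functions on $\Omega$. For a positive analytic function $b$ and an $\mathbb R$-linear derivation $D$ of $\mathbb F$, put
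$$\theta_b(D)=D(\log b)-Db/b.$$
Then $\theta_{bb'}=\theta_b+\theta_{b'}$, and $\theta_b=0$ for constant $b$. Also, $\theta_b(\partial)=0$ for every coordinate derivative $\partial$. The next lemma is the main step in Ax's theorem [12], and we include its proof.

**Lemma A.1.** *If $\log b_1,\dots,\log b_r$ are $\mathbb Q$-linearly independent modulo constants, then the values $\theta_{b_i}(D)\in\mathbb F$ can be prescribed arbitrarily.*

*Proof.* Otherwise, take a shortest relation $\sum_ic_i\theta_{b_i}=0$ over $\mathbb F$, with one coefficient equal to $1$. A direct computation gives $\theta_b([\partial,D])=\partial(\theta_b(D))$. Hence $\sum_i(\partial c_i)\theta_{b_i}=0$, and minimality forces $c_i\in\mathbb R$.

Write $c_i=\sum_ln_{il}\gamma_l$ with $n_{il}\in\mathbb Z$ and $\mathbb Q$-linearly independent $\gamma_l$. Put $B_l=\prod_ib_i^{n_{il}}$ and $v=\sum_ic_i\log b_i$. Then
$$\sum_l\gamma_l\,DB_l/B_l=Dv$$
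for all $D$. Some $B_l$, say $B_1$, is nonconstant. Extend it to a transcendence basis $B_1,t_2,\dots,t_e$ of the field generated over $\mathbb R$ by $v$ and the $B_l$. This is a function field in one variable over $\mathbb R(t_2,\dots,t_e)$, and its derivations extend to $\mathbb F$. Thus $\sum_l\gamma_l\,dB_l/B_l=dv$ in that function field. Taking residues at a zero of $B_1$ gives $\sum_l\gamma_l\operatorname{ord}(B_l)=0$, a contradiction. ∎

If the $b_i$ in Lemma A.1 are Nash, then their logarithms are algebraically independent over the Nash functions. To see this, choose $D_p$ with $\theta_{b_i}(D_p)=\delta_{ip}$. After subtracting an $\mathbb F$-linear combination of coordinate derivatives, $D_p$ kills the coordinates, and hence all Nash functions. Then $D_p\log b_i=\delta_{ip}$, so a polynomial relation of least degree would differentiate to one of lower degree.

### A.2 Sums of trace functions

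Shrink $\Omega$ so that each eigenvalue of each $\mathcal N_k(X)$ is Nash, and is either identically zero or nowhere zero. Collecting proportional eigenvalues, we can write
$$f=\sum_{j=1}^qu_j\,\chi_j(\log u_j)$$
on the cone over $\Omega$. Here the $\chi_j:\mathbb R\to\mathbb R$ are continuous. The $u_j$ are positive, Nash, homogeneous of degree one, and pairwise nonproportional. Homogeneity of $f$ gives
$$f(X)=\sum_ju_j(X)\,\chi_j(t+\log u_j(X))\qquad(t\in\mathbb R).\tag{20}$$
Convolving in $t$ with a bump function of integral one, we may assume that the $\chi_j$ are smooth.

We next use Abel's method of elimination. Choose a line $X(s)$ through a point of $\Omega$ such that the functions $\alpha_j(s)=\log u_j(X(s))$ have distinct derivatives at $s=0$. Apply $\partial_s^p\partial_t^{q-p}$ to (20) at $s=0$, for $p=0,\dots,q-1$. This gives a homogeneous system of differential equations of order $q$, with constant coefficients, for the functions $\chi_j(t+\alpha_j(0))$. Its leading matrix $\big(e^{\alpha_j(0)}\alpha_j'(0)^p\big)_{p,j}$ is an invertible scaled Vandermonde matrix. Hence every $\chi_j$ is an exponential polynomial.

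Keep only the terms of exponent zero in (20), and set $t=0$. We obtain real polynomials $P_j$ with
$$\sum_ia_i\log b_i=\sum_ju_jP_j(\log u_j).\tag{21}$$
Among the logarithms in (21), choose a maximal family $l=(l_1,\dots,l_r)$ which is $\mathbb Q$-linearly independent modulo constants. Each logarithm is then a constant plus a linear form in $l$. By algebraic independence, we may compare the terms of degree one in $l$. Substituting $dl$ for $l$ in the resulting identity gives constants $c_j$ with
$$\omega=\sum_jc_ju_j\,d\log u_j=d\Big(\sum_jc_ju_j\Big).$$
Evaluating in the radial direction yields $\sum_jc_ju_j=\sum_ia_i=0$. Therefore $\omega=0$.

### A.3 Entropic lifts

We first arrange Slater's condition in (5). Intersect $\mathcal C$ with $\{X\succ0\}$, and then with the affine hull of the feasible set. Each $\mathcal N_k$ has constant kernel on the relative interior of $\mathcal C$. So each $F_j$ is analytic there, and continuous on $\mathcal C$. If $F_j$ vanishes on the whole feasible set, it therefore vanishes on $\mathcal C$ and can be deleted. An average of feasible points satisfies all remaining inequalities strictly.

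Fix $X\succ0$ and a minimizer $w$ in (5). By convexity of $f$, the point $w$ minimizes $t'-\langle\nabla f(X),X'\rangle$ over all feasible $w'=(t',X',u')$. There are thus multipliers $\lambda_j\ge0$ with $\lambda_jF_j(w)=0$ such that $w$ minimizes
$$t'-\langle\nabla f(X),X'\rangle+\sum_j\lambda_jF_j(w')\tag{22}$$
over $\mathcal C$.

These conditions on $(X,w,\lambda)$ are definable in the real exponential field. That structure is o-minimal [18], so it has definable choice [19], and its definable functions are analytic on dense open sets [20]. After shrinking $\Omega$, we may take $w(X)$ and $\lambda(X)$ to be definable and analytic.

Let $\mathcal Z$ be the Zariski closure of $w(\Omega)$, and let $e$ be its dimension. By analyticity, $\mathcal Z$ does not change when $\Omega$ shrinks. Partition $\mathcal Z\cap\mathcal C\cap\{X\in\Omega\}$ into finitely many Nash cells on which the eigenvalues of all $\mathcal N_k$ are Nash and have constant sign. After shrinking $\Omega$, one cell contains $w(\Omega)$.

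By Zariski density, this cell has dimension $e$, and no nonzero Nash function on it vanishes on all of $w(\Omega)$. Let $y_1,\dots,y_e$ be its coordinates. We regard functions on the cell as elements of $\mathbb F$ by composing with $w$. Differentiating minimal polynomials shows that every derivation $D$ of $\mathbb F$ obeys the chain rule on Nash functions of $y$. For $F=\alpha_0+\sum_i\alpha_i\log\beta_i$ with $\alpha_i,\beta_i$ Nash, we therefore have
$$DF=\sum_p\frac{\partial F}{\partial y_p}\,Dy_p+\theta_F(D),\qquad\theta_F(D):=\sum_i\alpha_i\,\theta_{\beta_i}(D).\tag{23}$$

In $\mathbb F$ we have $t-f=0$, and for each $j$ either $\lambda_j=0$ or $F_j=0$. Hence
$$D(t-f)+\sum_j\lambda_jDF_j=0.$$
Expand this using (23). The coefficient of each $Dy_p$ vanishes, because $w(X)$ minimizes (22) on the cell. What remains is
$$\theta_f(D)=\sum_j\lambda_j\theta_{F_j}(D).\tag{24}$$

Fix a direction $V$. By Lemma A.1, we can choose $D$ so that $\theta_\beta(D)=\partial_V\log\beta$ for every logarithm occurring in (24). It suffices to prescribe this on a maximal independent family, since both sides are additive under products and vanish on constants. For this $D$, the left-hand side of (24) is $\omega[V]$. On the right-hand side, the trace condition gives
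$$\theta_{F_j}(D)=-\partial_V\sum_kc_k\operatorname{tr}\mathcal N_k(w(X))=0.$$
Thus $\omega=0$, which completes the proof. ∎
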